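# Fast Regression Must Pay for the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** The near-linear-time training algorithm of van den Brand, Peng, Song and Weinstein rests on a solver for $A^\top Ax=y$, where $A$ is a tall $N\times k$ matrix with condition number $\kappa$. The solver reaches relative residual $\epsilon$ in $\tilde O(Nk\log(\kappa/\epsilon)+k^\omega)$ operations, without forming the Gram matrix $A^\top A$.

We show that the dependence on $\kappa$ cannot be removed unless $\omega=2$. A randomized algorithm whose number of arithmetic operations is independent of $\kappa$ needs as many operations as forming the Gram matrix, up to a subpolynomial factor, even for $\epsilon=0.99$. The same bound holds for exact least squares, so the classical normal equations have the optimal exponent at every polynomial aspect ratio.

We also determine the rate of dependence on $\kappa$ for algorithms that combine adaptive sketches with matrix–vector products. With $p$ rounds of products, the optimal sketch size is $\Theta(\min\{N,k(\kappa/\epsilon)^{2/(p+1)}\})$, up to an additive $k$. We give a similar tight tradeoff for the Gauss–Newton step itself.

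## 1 Introduction

Second-order methods spend most of their time on linear systems $A^\top Ax=y$ with $A\in\mathbb R^{N\times k}$ and $N\gg k$. In Gauss–Newton training, $A$ is the transposed Jacobian of the network. In Newton's method, it is a square root of the Hessian. The classical approach forms $G=A^\top A$, and this rectangular matrix product dominates the cost.

Van den Brand, Peng, Song and Weinstein [BPSW21] avoid the product by sketching $A$, using the sketch as a preconditioner, and iterating. Their solver (Lemmas 4.2 and B.1 there) returns $x$ with $\|Gx-y\|\le\epsilon\|y\|$ in
$$\tilde O\big(Nk\log(\kappa/\epsilon)+k^\omega\big) \tag{1}$$
operations, where $\kappa=\sigma_{\max}(A)/\sigma_{\min}(A)$ and $\omega$ is the matrix multiplication exponent. They use it both to train two-layer ReLU networks and to accelerate the Newton sketch of [PW17].

The presence of $\kappa$ in (1) may look like an artifact. The preconditioned system has constant condition number, and the error in the energy norm $\|v\|_G=\|Av\|$ decays at a rate independent of $\kappa$. The factor enters only when the analysis converts to the Euclidean norm. We ask whether a different algorithm could avoid it.

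### 1.1 Our Results

Let $A$ have full column rank and let $0\le\epsilon<1$. We consider three guarantees.

- **(R)** Given $A,y$, find $x$ with $\|Gx-y\|\le\epsilon\|y\|$.
- **(F)** Given $A,y$, find $x$ with $\|x-G^{-1}y\|\le\epsilon\|G^{-1}y\|$.
- **(LS)** Given $A,b$, find $x$ with $\|x-A^+b\|\le\epsilon\|A^+b\|$.

The solver of [BPSW21] provides (R), and their Newton method provides (F) on quadratics. Write $\underline R(k,N,k)$ for the border rank of multiplying a $k\times N$ matrix by an $N\times k$ matrix. Write $\omega(a)$ for the exponent of this product when $N=k^a$.

**Theorem 1.1.** *Let $k$ be sufficiently large, $N\ge3k$ and $0\le\epsilon<1$. Suppose a randomized algorithm solves (R), (F) or (LS) on every full-rank input with probability at least $2/3$, using comparisons and at most $T$ operations $+,-,\times,\div$. Then*
$$T\ \ge\ \underline R(k,N,k)/500 .$$
*The same holds for an algorithm that computes $A^+b$ exactly on some nonempty open set of inputs.*

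**Corollary 1.2.** *For $N=\lceil k^a\rceil$ with $a>1$ fixed, the best $\kappa$-independent operation count for each of these problems is $k^{\omega(a)+o(1)}$. A $\kappa$-independent count of $(Nk+k^\omega)^{1+o(1)}$ for all $N\ge 3k$ is achievable if and only if $\omega=2$.*

Theorem 1.1 does not say how quickly the cost must grow with $\kappa$. We settle that question in a query model that contains the solver of [BPSW21]. A *$(p,s)$-algorithm* sees $A$ through at most $s$ *sketch queries* $u\mapsto A^\top u$ and at most $p$ *passes* $V\mapsto AV$. All queries are adaptive, and all other computation is free. The matrices $V$ may have $k/4$ columns in total. Some such limit is needed, since $k$ columns would reveal $A$.

In this model we also study the weight update of a Gauss–Newton iteration. We require only that it reduce the linearized residual and not be too long.

- **(S)** Given $A,y$, find $\Delta\in\mathbb R^N$ with $\|A^\top\Delta-y\|\le\epsilon\|y\|$ and $\|\Delta\|\le2\|y\|/\sigma_{\min}(A)$.

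**Theorem 1.3.** *Let $k$ be sufficiently large, $N\ge k$, $\kappa\ge2$, $0<\epsilon\le1/2$ and $0\le p\le k/4$. Let $s_{\rm R}$ and $s_{\rm S}$ be the least $s$ for which a $(p,s)$-algorithm solves (R) and (S), respectively, on every $A$ of condition number at most $\kappa$. Then, with absolute implied constants,*
$$s_{\rm R}+k=\Theta\Big(\min\big\{N,\ k(\kappa/\epsilon)^{2/(p+1)}\big\}\Big),$$
*and, for $p\ge1$,*
$$s_{\rm S}+k=\Theta\Big(k\cdot\min\big\{(\kappa/\epsilon)^{2/p},\ (N/k)^{1/(p+1)}\big\}\Big).$$

For $p=0$, the theorem says that every sketch-and-solve method needs $\Omega(\min\{N,k\kappa^2/\epsilon^2\})-k$ rows, however it chooses and processes them. At the other end, a sketch of $k\,\mathrm{polylog}\,k=o(N)$ rows forces $p+1=\Omega(\log(\kappa/\epsilon)/\log\log k)$. The iteration count of [BPSW21] is therefore optimal for its sketch size, up to a factor of $\log\log k$.

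| Reference | Guarantee | Resource | Bound |
|---|---|---|---|
| Normal equations | exact | operations, $N=k^a$ | at most $k^{\omega(a)+o(1)}$ |
| [BPSW21] | (R) | operations | $\tilde O(Nk\log(\kappa/\epsilon)+k^\omega)$ |
| **Theorem 1.1** | (R), (F), (LS), all $\kappa$ | operations, $N=k^a$ | at least $k^{\omega(a)-o(1)}$ |
| [BPSW21] | (R) | sketch rows, $O(\log(\kappa/\epsilon))$ passes | $\tilde O(k)$ |
| **Theorem 1.3** | (R) | sketch rows plus $k$, $p$ passes | $\Theta(\min\{N,k(\kappa/\epsilon)^{2/(p+1)}\})$ |

*Table 1: Bounds for tall regression problems.*

**Remark 1.4.** These theorems concern general matrices $A$, as does (1). In the training application, with $n$ samples and least kernel eigenvalue $\lambda$, one has $k=n$, $N\gtrsim n^4/\lambda^4$ and $\kappa^2=O(n/\lambda)$. For constant $\epsilon$, the first term then determines $s_{\rm S}$. Our bound applies to methods that treat the Jacobian as a black box with these parameters. It does not exclude methods that exploit the structure of ReLU Jacobians.

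**Techniques.** Scaling down one column of $A$ turns a constant-accuracy solver into a high-accuracy one. In the limit, this forces an arithmetic algorithm to evaluate a multiple of a Gram determinant. Our main technical result is that every nonzero multiple of $\det(B^\top B)$, of any degree, is as hard as the rectangular product $B^\top B$.

### 1.2 Related Work

**Sketching and preconditioning.** Sketch-and-precondition is due to Rokhlin and Tygert [RT08]. Pilanci and Wainwright [PW16] proved a statistical lower bound for a single sketch. Lacotte and Pilanci [LP20] found asymptotically optimal rates within a class of preconditioned first-order methods. Their results concern prediction error, in which $\kappa$ does not appear. Our upper bounds use the standard preconditioned iteration, together with a correction step of the kind used in [CLAD20].

**Matrix–vector lower bounds.** Braverman, Hazan, Simchowitz and Woodworth [BHSW20] showed that regression can require $\Omega(k)$ products. Dereziński, Epperly and Meyer [DEM26] proved an $\Omega(\kappa\log(1/\epsilon))$ bound in unrestricted dimension, and Shamir [Sha26] gave a short proof. Such bounds count all products together, so they give no constraint once an algorithm has taken a sketch with more than $k$ rows. Theorem 1.3 covers that regime. The idea of tracking the unexplored block of a Gaussian matrix comes from this literature, in particular [BHSW20].

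**Algebraic lower bounds.** The determinant is as hard as matrix multiplication [BS83], as are several problems of finding bases [BKL91]. Bafna and Vyas [BV21] reduced rank computation to approximate linear system solving.

The closest work to ours is that of Andrews and Forbes [AF22] and Andrews [And22]. They degenerate an arbitrary nonzero polynomial in the ideal of $k\times k$ minors to a product of minors, and the latter paper derives an $\Omega(k^\omega)$ bound. Steps 2 and 3 of our Theorem 4.1 are a symmetric version of their idea. Their ideal contains a single minor of $A$, so it cannot give more than $k^{\omega+o(1)}$, a cost that (1) already pays. Step 1 is what brings all $N$ rows into the bound.

Borel-fixed normal forms were used for border rank in [LM17]. Passing from a decision problem to multiples of a polynomial is also an established method; see [Bür04].

## 2 Technical Overview

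Take $A=[B,\ ta]$ with $t$ small, and take $y=e_k$. Any vector with residual at most $0.99$ then determines the least-squares solution $B^+a$ to within $O(t)$. Since $\kappa\approx1/t$, constant accuracy on $A$ is as demanding as accuracy $1/\kappa$ on $[B,a]$.

If the operation count does not depend on $t$, we can let $t\to0$. The algorithm must then distinguish the two sides of the hypersurface $\theta=(B^+a)_1$. A suitable leading coefficient of one of its test polynomials is therefore divisible by $\det(B^\top B)$.

The cofactor is the difficulty. It may have exponential degree, and it need not be a function of $B^\top B$. We measure a polynomial by the border rank of its third derivative, which does not increase under limits or linear substitutions. By Borel's fixed-point theorem, we may then replace the multiple by one that is invariant under a unipotent subgroup of the complex orthogonal group. We choose the subgroup so that, on a suitable affine slice, every invariant is a function of the Gram matrix alone. A second application of the theorem identifies this function, and its third derivative contains rectangular matrix multiplication.

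For the query bound, $[B,a]$ is Gaussian with a constant factor more rows than the algorithm can sketch. We follow the residual of the best solution in the span of the pass vectors. Sketch queries do not change this residual. A pass changes it, but the unexplored rows add fresh noise of relative size about $\sqrt{k/s}$. So $p$ passes and a final guess leave error about $(k/s)^{(p+1)/2}$, and this must be at most about $\epsilon/\kappa$.

## 3 Preliminaries

### 3.1 Models and Problem Setup

An *arithmetic algorithm* for fixed $N,k$ is a finite computation tree over $\mathbb R$. A node either applies $+,-,\times,\div$ to inputs, real constants and earlier values, or branches on the sign of a value. The cost is the largest number of arithmetic operations on a path. Randomness is supplied as extra real inputs, called *coins*, with an arbitrary distribution independent of the instance. We may assume that every divisor is first tested for zero.

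Square roots are not operations of the model. The solver of [BPSW21] does not need them, because its iterates depend on the QR factorization of the sketch $SA$ only through $(A^\top S^\top SA)^{-1}$.

A $(p,s)$-algorithm knows $y$, may be randomized, and may interleave its queries in any order. It always respects its query budgets, and it must succeed with probability at least $2/3$ on every admissible input. Reading one row of $A$ is one sketch query. A product $Gv$ takes one pass and one sketch query.

### 3.2 Border Rank

The border rank of a complex three-way tensor is the least $r$ for which the tensor is a limit of sums of $r$ rank-one tensors. We use the following standard facts; see [BCS97] and [LR83].

**Fact 3.1.** *Border rank is subadditive and does not increase under linear maps on the three factors. The tensors of border rank at most $r$ form a Zariski-closed set. Moreover,*
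$$\underline R(k,N,k)\ge\max\{Nk,\ (Nk^2)^{\omega/3}\},\qquad \underline R(k,\lceil k^a\rceil,k)=k^{\omega(a)+o(1)} .$$
*The exponents are the same over $\mathbb R$ and $\mathbb C$.*

**Definition 3.2.** For a complex polynomial $f$, let $\rho(f)$ be the maximum, over all complex points $z$, of the border rank of the third-derivative tensor $\nabla^3f(z)$.

## 4 Our Lower Bounds

### 4.1 Arithmetic Operations

Theorem 1.1 rests on the following statement. Transposes of complex matrices are taken without conjugation.

**Theorem 4.1.** *Let $\ell\ge2$, $N>2\ell$ and $h=\lfloor\ell/2\rfloor$. Suppose a nonzero polynomial $f$ on $\mathbb C^{N\times\ell}$ vanishes whenever $B^\top B$ is singular. Then $\rho(f)\ge\underline R(h,N-2\ell,h)$.*

We connect it to regression through a decision problem. Let $\Omega$ be a nonempty open set of pairs $(B,a)\in\mathbb R^{N\times\ell}\times\mathbb R^N$ with $[B,a]$ of full column rank, and put $\phi=(B^+a)_1$.

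A *sign tester* is a randomized arithmetic algorithm with inputs $(B,a,\theta,t)$, whose leaves are labelled $+$ or $-$, and which has the following property. For every $(B,a)\in\Omega$ and every sufficiently small $\delta>0$ (depending on $B,a$), it answers $\pm$ on the input $(B,a,\phi\pm\delta,\delta^2)$ with probability at least $2/3$.

**Lemma 4.2.** *With $\ell,N,h$ as in Theorem 4.1, a sign tester of cost $T'$ satisfies $18T'+6\ge\underline R(h,N-2\ell,h)$.*

Each solver in Theorem 1.1 gives a sign tester at an extra cost of $O(N)$ operations.

### 4.2 Sketch Size and Passes

Both lower bounds in Theorem 1.3 come from one estimate. Set
$$N_0=400(s+k),\qquad \gamma=\frac14\sqrt{\frac k{N_0}}=\frac1{80}\sqrt{\frac k{s+k}} . \tag{2}$$

**Lemma 4.3.** *Let $A_0\in\mathbb R^{N_0\times k}$ have independent $\mathcal N(0,1/N_0)$ entries, and let $G_0=A_0^\top A_0$. Suppose an algorithm makes at most $s$ sketch queries and at most $p$ passes to $A_0$, with at most $k/2$ pass columns in total. Let $\mathcal V$ be the span of these columns. With probability $1-ke^{-\Omega(k)}$, the singular values of $A_0$ lie in $[0.9,1.1]$ and*
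$$\|G_0\zeta-e_k\|\ge\gamma^p/2\qquad\text{for all }\zeta\in\mathcal V .$$

## 5 Conclusion and Open Problems

A solver with a Euclidean guarantee can beat the exponent of forming the Gram matrix only by letting its cost depend on the condition number. Among methods built from sketches and matrix–vector products, preconditioned iteration achieves the best tradeoff between the two resources.

Three questions remain. Our arithmetic bound lets $\kappa$ tend to infinity, and we do not know a comparable bound for $\kappa\le2^{\mathrm{poly}(k)}$. Its proof does not cover algorithms that take square roots. Finally, we have not determined the query tradeoff for (F).

## A Appendix

**Organization.** This section collects notation and tools. Section B proves the arithmetic bounds, Section C proves the query bounds, and Section D treats convex optimization.

### A.1 Notation

Norms are Euclidean or spectral, and $\|v\|_M=(v^\top Mv)^{1/2}$. We write $A^+$ for the pseudoinverse and $\Pi_{\mathcal U}$ for the orthogonal projection onto $\mathcal U$. "With high probability" means with probability $1-e^{-\Omega(k)}$.

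### A.2 Probability Tools

**Fact A.1** ([DS01], [And55]). *For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie in $\sqrt a\pm(\sqrt b+\tau)$ with probability at least $1-2e^{-\tau^2/2}$. If $g$ is a centered Gaussian vector and $v$ is fixed, then $\Pr[\|v+g\|\le\tau]\le\Pr[\|g\|\le\tau]$.*

**Fact A.2.** *Let $M$ have independent $\mathcal N(0,\sigma^2)$ entries. Suppose a deterministic algorithm has adaptively obtained products $M^\top u$ and $Mv$, where the vectors $u$ span $\mathcal U$ and the vectors $v$ span $\mathcal V$. The transcript determines $M-\Pi_{\mathcal U^\perp}M\Pi_{\mathcal V^\perp}$. Given the transcript, the block $\Pi_{\mathcal U^\perp}M\Pi_{\mathcal V^\perp}$, written in orthonormal bases, has independent $\mathcal N(0,\sigma^2)$ entries.*

*Proof.* Use induction on the queries. After a rotation determined by the past, a query outside the current span reveals exactly one row or column of the block. The other entries are independent of it. ∎

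### A.3 Basic Facts

**Fact A.3** (Borel's fixed-point theorem [Bor91, §10]). *Let a connected solvable complex linear algebraic group act linearly and algebraically on a finite-dimensional space. Every invariant Zariski-closed cone that contains a nonzero vector contains a common eigenvector of the group.*

**Lemma A.4.**

1. *Scalar multiplication and affine substitution of variables do not increase $\rho$.*
2. *Among polynomials of bounded degree, $\{f:\rho(f)\le r\}$ is a Zariski-closed cone.*
3. *If $f$ has a division-free circuit with $L$ multiplications, then $\rho(f)\le6L$.*

*Proof.* Part 1 follows from the chain rule and Fact 3.1. Part 2 holds because $f\mapsto\nabla^3f(z)$ is linear for each $z$.

For part 3, fix $z$ and let the multiplications be $u_iv_i$ for $i\le L$. Let $\mathcal S$ be the span of the $2L$ tensors $\nabla u_i\otimes\nabla v_i$ and $\nabla v_i\otimes\nabla u_i$, evaluated at $z$. By the product rule and induction, the Hessian of every gate lies in $\mathcal S$.

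The tensor $\nabla^3(uv)$ equals $u\nabla^3v+v\nabla^3u$ plus the three cyclic shifts of $\nabla^2u\otimes\nabla v+\nabla^2v\otimes\nabla u$. By induction, the third derivative of every gate lies in the sum of the three cyclic shifts of $\mathcal S\otimes\mathbb C^{n}$, where $n$ is the number of variables. Every element of $\mathcal S\otimes\mathbb C^n$ has rank at most $2L$. ∎

**Lemma A.5.** *For $N\ge\ell+2$, the polynomial $\Gamma(B)=\det(B^\top B)$ on $\mathbb C^{N\times\ell}$ is irreducible. It does not divide $\psi(B,a)=e_1^\top\mathrm{adj}(B^\top B)B^\top a$.*

*Proof.* We have $\Gamma(Bg)=\det(g)^2\Gamma(B)$. The group $GL_\ell(\mathbb C)$ is connected, so it fixes each irreducible factor of $\Gamma$ up to a scalar. It contains the column permutations, so each factor involves the first column.

Since $\Gamma$ is quadratic in that column, a proper factorization would have two factors of degree one in it. Set the other columns to $e_1,\dots,e_{\ell-1}$. Then $\Gamma$ becomes a sum of $N-\ell+1\ge3$ squares of distinct variables, which has no such factorization.

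For the second claim, take $B=[e_1+\mathrm ie_2,\ e_3,\dots,e_{\ell+1}]$ and $a=e_1$. Then $\Gamma=0$ and $\psi=1$. ∎

## B The Arithmetic Lower Bound

### B.1 Multiples of the Gram Determinant

*Proof of Theorem 4.1.* Let $r=\rho(f)$. Use coordinates $U,V\in\mathbb C^{\ell\times\ell}$ and $X\in\mathbb C^{(N-2\ell)\times\ell}$ given by
$$B=\begin{pmatrix}(U+V)/\sqrt2\\ \mathrm i(U-V)/\sqrt2\\ X\end{pmatrix},\qquad\text{so that}\qquad B^\top B=U^\top V+V^\top U+X^\top X .$$

**Step 1: reduction to a function of the Gram matrix.** Consider the maps
$$(U,V,X)\mapsto(U,\ V-M^\top X+KU,\ X+MU),\qquad\text{where } K+K^\top=-M^\top M. \tag{3}$$
Such a map changes $B^\top B$ by $U^\top(K+K^\top+M^\top M)U=0$. Applying $(M,K)$ and then $(M',K')$ gives $(M+M',\ K+K'-M'^\top M)$, and the maps form a group $\mathcal H$. In the order $U,X,V$ they are block unitriangular, so $\mathcal H$ is solvable. It is connected, being freely parametrized by $M$ and the skew-symmetric part of $K$.

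Consider the polynomials $g$ of degree at most $\deg f$ that vanish on $\{\Gamma=0\}$ and satisfy $\rho(g)\le r$. By Lemma A.4 they form a closed $\mathcal H$-invariant cone, and this cone contains $f$. By Fact A.3 it contains a common eigenvector $g\ne0$. The eigenvalue is a nowhere-vanishing polynomial in the free parameters of $\mathcal H$, so it is identically $1$. Thus $g$ is invariant under (3).

Choose an invertible $U_0$ with $g(U_0,\cdot,\cdot)\not\equiv0$. Right multiplication by $U_0$ commutes with (3) and preserves the cone. After replacing $g(B)$ by $g(BU_0)$, we may assume $U_0=I$.

For symmetric $Z$, define $F(Z)=g(I,Z/2,0)$. Given $V$ and $X$, put $Z=V+V^\top+X^\top X$ and choose
$$M=-X,\qquad K=Z/2-V-X^\top X .$$
Then $K+K^\top=-X^\top X$, and (3) sends $(I,V,X)$ to $(I,Z/2,0)$. Hence
$$g(I,V,X)=F(V+V^\top+X^\top X).$$
It follows that $F\neq0$, that $F$ vanishes on singular symmetric matrices, and that the polynomial
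$$\widehat F(Z,X):=F(Z+X^\top X)=g(I,Z/2,X)$$
satisfies $\rho(\widehat F)\le r$.

**Step 2: identifying the function.** Consider all polynomials $F$ on symmetric matrices that have degree at most $\deg f$, vanish on singular matrices, and satisfy $\rho(\widehat F)\le r$. They form a closed cone, which is nonzero by Step 1. The cone is invariant under $F(Z)\mapsto F(P^\top ZP)$ for invertible $P$, because
$$F\big(P^\top(Z+X^\top X)P\big)=\widehat F(P^\top ZP,\ XP).$$

Apply Fact A.3 to the invertible upper triangular matrices, whose characters are Laurent monomials in the diagonal entries. We obtain a nonzero $F$ in the cone and integers $\nu_1,\dots,\nu_\ell$ such that
$$F(P^\top P)=F(I)\prod_{j}P_{jj}^{\nu_j} \tag{4}$$
for all invertible upper triangular $P$.

The matrices $P^\top P$ include all real positive definite matrices, which are Zariski dense. So $F(I)\ne0$, and we normalize it to $1$. Now take $P$ equal to the identity except for the entry $P_{jj}$, and let $P_{jj}\to0$. The left side of (4) tends to zero, so $\nu_j>0$ for every $j$.

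**Step 3: extracting matrix multiplication.** For an $h\times h$ matrix $C$, let
$$E(C)=\begin{pmatrix}0&C\\C^\top&0\end{pmatrix},$$
padded with a zero row and column if $\ell$ is odd. For real $C$ and small real $u$, the Schur complement of the first block of $I+uE(C)$ is $I-u^2C^\top C$, apart from the padding. The Cholesky factor $P$ of $I+uE(C)$ therefore satisfies
$$P_{h+j,h+j}^2=1-u^2\|Ce_j\|^2+O(u^4)\qquad(1\le j\le h),$$
and its other diagonal entries are $1$. By (4),
$$F(I+uE(C))=1-\frac{u^2}2\sum_{j\le h}\nu_{h+j}\|Ce_j\|^2+O(u^4).$$
Polarization gives
$$\nabla^2F(I)[E(C),E(C')]=-\sum_{i,j}\nu_{h+j}C_{ij}C'_{ij},$$
and this extends to complex $C,C'$ by bilinearity.

Let $X_1,X_2\in\mathbb C^{(N-2\ell)\times h}$. Substitute $Z=I+u_0E(C)$ and $X=[u_1X_1,\ u_2X_2]$ into $\widehat F$, padding $X$ with a zero column if needed. Modulo $u_1^2$ and $u_2^2$, we have
$$Z+X^\top X=I+u_0E(C)+u_1u_2E(X_1^\top X_2).$$
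The coefficient of $u_0u_1u_2$ in $\widehat F$ is therefore
$$-\sum_{i,j}\nu_{h+j}\,C_{ij}\,(X_1^\top X_2)_{ij}.$$
This trilinear form is a restriction of $\nabla^3\widehat F(I,0)$. Since every $\nu_{h+j}$ is nonzero, rescaling the columns of $C$ turns it into the matrix multiplication tensor of format $(h,N-2\ell,h)$. Hence $\underline R(h,N-2\ell,h)\le r$. ∎

### B.2 Sign Testers

*Proof of Lemma 4.2.* Fix the coins. Represent each value along a path as a fraction $u/v$ of polynomials in $(B,a,\theta,t)$, without cancelling common factors. Each arithmetic operation then takes at most three polynomial multiplications, and $v\neq0$ on every input that reaches the node. So each branch tests the sign of a polynomial $q=uv$, and Lemma A.4 gives $\rho(q)\le18T'+6$.

For each nonzero test polynomial, write
$$q=t^e\big(q_0(B,a,\theta)+t\,q_1(B,a,\theta,t)\big),\qquad q_0\ne0 .$$
We claim that for some value of the coins and some test polynomial,
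$$q_0(B,a,\phi(B,a))\equiv0 \tag{5}$$
as a rational function.

Suppose not, and draw $(B,a)$ uniformly from a ball in $\Omega$. For each value of the coins, the finitely many numbers $q_0(B,a,\phi)$ are almost surely nonzero. As $\delta\to0$,
$$\delta^{-2e}q(B,a,\phi\pm\delta,\delta^2)\to q_0(B,a,\phi).$$
So the two inputs $(B,a,\phi\pm\delta,\delta^2)$ reach the same leaf for all small $\delta$. By dominated convergence, the probability that both answers are correct, when the two runs share their coins, tends to $0$.

On the other hand, for every $(B,a)$ and all sufficiently small $\delta$, both answers are correct with probability at least $1/3$. By Fatou's lemma the limit inferior is at least $1/3$. This contradiction proves (5).

Write $q_0=\sum_{j\le d}c_j(B,a)\theta^j$ with $c_d\neq0$. By (5), $d\ge1$. Since $\phi=\psi/\Gamma$, equation (5) gives
$$\sum_{j\le d}c_j\,\psi^j\,\Gamma^{d-j}=0 .$$
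Thus $\Gamma$ divides $c_d\psi^d$, and by Lemma A.5 it divides $c_d$.

Coefficientwise, $q_0=\lim_{t\to0}t^{-e}q$ and $c_d=\lim_{\theta\to\infty}\theta^{-d}q_0$. Lemma A.4 therefore gives $\rho(c_d)\le18T'+6$. Fix $a$ with $c_d(\cdot,a)\not\equiv0$ and apply Theorem 4.1 to $c_d(\cdot,a)$. ∎

### B.3 From Solvers to Sign Testers

*Proof of Theorem 1.1.* Fix $(B,a)$ with $[B,a]$ of full column rank. Put $\beta=B^+a$ and $\sigma=\|a-B\beta\|>0$, so that $\phi=\beta_1$. Let $\theta=\phi\pm\delta$ and $t=\delta^2$. In estimates as $\delta\to0$, constants may depend on $B,a,\epsilon$.

For (R) and (F), take $\ell=k-1$ and $A=[B,\ ta]$. Block elimination shows that $G(x',x_k)=(v',v_k)$ is equivalent to
$$x_k=\frac{v_k-t\beta^\top v'}{t^2\sigma^2},\qquad x'=(B^\top B)^{-1}v'-tx_k\beta. \tag{6}$$

*Guarantee (R).* Run the solver with $y=e_k$. On success, $v=Gx$ satisfies $\|v'\|\le1$ and $v_k\ge1-\epsilon$. By (6), $x_k$ is positive and at least a constant times $t^{-2}$. Also,
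$$x_1+\theta tx_k=tx_k(\theta-\phi)+O(1).$$
The first term on the right has magnitude at least a constant times $1/\delta$. So the left side has the sign of $\theta-\phi$ for small $\delta$.

*Guarantee (F).* Run the solver with $y=(e_1,t\theta)$. By (6), the exact solution has $x_k^\star=\pm1/(\delta\sigma^2)$, and its other coordinates are $O(1)$. For small $\delta$ we have $\epsilon\|x^\star\|<|x_k^\star|$. On success, $x_k$ therefore has the sign of $\theta-\phi$.

*Guarantee (LS).* Take $\ell=k$, $A=B\,\mathrm{diag}(t,1,\dots,1)$ and $b=a-\theta Be_1$. Then
$$A^+b=\big((\phi-\theta)/t,\ \beta_2,\dots,\beta_k\big).$$
By the same argument, $-x_1$ has the sign of $\theta-\phi$.

*Exact least squares on an open set.* Take $\ell=k$, and let $\Omega$ be the part of that set where $[B,a]$ has full column rank. Compute $B^+a$ and compare its first coordinate with $\theta$.

In each case we obtain a sign tester of cost $T+O(N)$, with an absolute implied constant. For large $k$ we have $h\ge\lceil k/3\rceil$ and $N-2\ell\ge\lceil N/3\rceil$. Splitting each dimension into three parts and applying Lemma 4.2 gives
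$$\underline R(k,N,k)\le27\,\underline R(h,N-2\ell,h)\le486\,T+O(N).$$
Since $\underline R(k,N,k)\ge Nk$, the theorem follows for large $k$. ∎

*Proof of Corollary 1.2.* Forming $G$ and solving by block elimination takes $k^{\omega(a)+o(1)}$ operations. Theorem 1.1 and Fact 3.1 give the matching lower bound.

If $\omega=2$, splitting $A$ into square blocks gives cost $Nk^{1+o(1)}$. If $\omega>2$, take $N=\lceil k^{\omega-1}\rceil$. Then $Nk+k^\omega=O(k^\omega)$, while Theorem 1.1 and Fact 3.1 give $T\ge k^{\omega(\omega+1)/3}/500$. This exponent is strictly larger than $\omega$. ∎

## C The Tradeoff Between Sketch Size and Passes

### C.1 Progress in One Pass

*Proof of Lemma 4.3.* Fix the coins. By Fact A.1, with high probability the singular values of $A_0$ lie in $1\pm2\sqrt{k/N_0}\subseteq[0.9,1.1]$.

After each pass, grant the algorithm free sketch queries at the vectors it has just received. Let $\mathcal U$ be the span of all sketch queries so far, and let $\mathcal V$ be the span of all pass columns so far. Before every pass,
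$$A_0\mathcal V\subseteq\mathcal U,\qquad\dim\mathcal U\le s+k/2\le N_0/400 .$$

Let $z\in\mathcal V$ minimize $\|G_0z-e_k\|_{G_0^{-1}}$, and put $r=e_k-G_0z$. The vector $z$ is characterized by $r\perp\mathcal V$, so it is determined by the restriction of $A_0$ to $\mathcal V$. The free queries then determine $r$. Initially $r=e_k$, and sketch queries do not change it.

Consider a pass that enlarges $\mathcal V$ to $\mathcal V'$, and let $z',r'$ be the new minimizer and residual. Put $d=z'-z$ and $d_1=\Pi_{\mathcal V^\perp}d$. We compare both $r-r'$ and $r'$ with $d_1$.

First, $G_0d=r-r'$ is orthogonal to $\mathcal V$. Hence
$$\|G_0d\|^2\le\|G_0\|\,d^\top G_0d=\|G_0\|\,d_1^\top G_0d\le\|G_0\|\,\|d_1\|\,\|G_0d\| ,$$
which gives
$$\|r-r'\|\le\|G_0\|\,\|d_1\|. \tag{7}$$

Next, condition on the transcript before the pass. By Fact A.2, the block of $A_0$ from $\mathcal V'\cap\mathcal V^\perp$ to $\mathcal U^\perp$ is a fresh Gaussian matrix with at least $0.9975N_0$ rows and at most $k$ columns. With high probability its least singular value is at least $0.8$. Since $A_0\mathcal V\subseteq\mathcal U$, this gives
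$$\|\Pi_{\mathcal U^\perp}A_0d\|=\|\Pi_{\mathcal U^\perp}A_0d_1\|\ge0.8\,\|d_1\|. \tag{8}$$

Finally, condition on the transcript after the pass but before the free queries. The vectors $r$ and $A_0d$ are now fixed, and
$$r'=\Pi_{\mathcal V'^\perp}\big(r-A_0^\top(A_0d)\big).$$
By Fact A.2, $r'$ is a fixed vector plus an isotropic Gaussian on $\mathcal V'^\perp$, with coordinate variance $\|\Pi_{\mathcal U^\perp}A_0d\|^2/N_0$. This subspace has dimension at least $k/2$. By Fact A.1, with high probability,
$$\|r'\|\ge\tfrac12\sqrt{k/N_0}\ \|\Pi_{\mathcal U^\perp}A_0d\|. \tag{9}$$

Combining (7), (8), (9) and $\|G_0\|\le1.21$, we get
$$\|r\|\le\big(1+3.025\sqrt{N_0/k}\big)\|r'\|\le\|r'\|/\gamma .$$
At most $k/2$ passes enlarge $\mathcal V$. By a union bound, the final residual satisfies $\|r\|\ge\gamma^p$. For every $\zeta$ in the final span,
$$\|G_0\zeta-e_k\|\ge0.9\,\|G_0\zeta-e_k\|_{G_0^{-1}}\ge0.9\,\|r\|_{G_0^{-1}}\ge\tfrac{0.9}{1.1}\|r\|\ge\gamma^p/2 .\qquad∎$$

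### C.2 The Lower Bounds in Theorem 1.3

Let $t=2/\kappa$, $D=\mathrm{diag}(1,\dots,1,t)$ and $y=e_k$. For $\xi\in\mathbb R^k$, write $\xi'=\xi-\xi_ke_k$. The random events used below hold together with probability $1-o(1)$, so they hold in some successful run of the algorithm.

*Guarantee (R).* If $N<N_0$, then $s+k>N/400$ and we are done. Otherwise let $A$ be $A_0D$ padded with zero rows. Its condition number is at most $(1.1/0.9)/t\le\kappa$, and each query to $A$ is simulated by one query of the same type to $A_0$.

On success, $DG_0Dx=e_k+\xi$ with $\|\xi\|\le\epsilon$. Multiplying by $tD^{-1}$ gives
$$G_0(tDx)=(1+\xi_k)e_k+t\xi' .$$
Since $1+\xi_k\ge1/2$, some multiple $\zeta$ of $Dx$ satisfies $\|G_0\zeta-e_k\|\le2t\epsilon=4\epsilon/\kappa$.

Append one pass to $A_0$ at the vector $Dx$. Lemma 4.3 gives $\gamma^{p+1}\le8\epsilon/\kappa$, and so $\gamma\le8(\epsilon/\kappa)^{1/(p+1)}$. By (2),
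$$s+k\ge640^{-2}\,k\,(\kappa/\epsilon)^{2/(p+1)} .$$

*Guarantee (S).* If $N<400N_0$, then $s+k=\Omega(N)$, which suffices because $N\ge k(N/k)^{1/(p+1)}$.

Otherwise let $A=QA_0D$, where $Q\in\mathbb R^{N\times N_0}$ is independent of $A_0$ and has independent $\mathcal N(0,1/N)$ entries. With high probability the singular values of $Q$ also lie in $[0.9,1.1]$. Then $A$ has condition number at most $(1.1/0.9)^2/t\le\kappa$, and $\sigma_{\min}(A)\ge0.81t$. A successful output thus has $t\|\Delta\|\le2.5$.

Let $\mathcal V$ be the span of the vectors $Dv$, where $v$ ranges over the pass columns. For fixed $Q$, the algorithm is a $(p,s)$-algorithm on $A_0$, so Lemma 4.3 applies to $\mathcal V$. We claim that with high probability
$$Q^\top\Delta=A_0z+w\qquad\text{for some }z\in\mathcal V\text{ and }\|w\|\le3\sqrt{N_0/N}\,\|\Delta\|. \tag{10}$$

To see this, fix $A_0$ and the coins, and regard the algorithm as querying $Q$. Treat $\Delta$ as one last sketch query. Orthonormalize the sketch queries in order, discarding dependent ones, to get $u_1,u_2,\dots$. Let $\mathcal W_i$ be the span of the pass columns submitted to $Q$ before $u_i$. Then $\mathcal W_i\subseteq\mathcal W:=A_0\mathcal V$.

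By Fact A.2, given the past, $\Pi_{\mathcal W_i^\perp}Q^\top u_i$ is a centered isotropic Gaussian on $\mathcal W_i^\perp$ with coordinate variance $1/N$. Add independent Gaussian components in $\mathcal W_i$. This gives independent vectors $g_i\sim\mathcal N(0,I_{N_0}/N)$ with
$$\Pi_{\mathcal W^\perp}Q^\top u_i=\Pi_{\mathcal W^\perp}g_i .$$
There are at most $s+1\le N_0$ of them, and we pad the list to $N_0$ with independent copies. With high probability the matrix with columns $g_i$ has norm at most $3\sqrt{N_0/N}$. Since $\Delta$ lies in the span of the $u_i$, (10) follows.

On success, $D(G_0z+A_0^\top w)=e_k+\xi$ with $\|\xi\|\le\epsilon$. Hence
$$G_0(tz)=(1+\xi_k)e_k+t\xi'-tA_0^\top w,\qquad\|tA_0^\top w\|\le8.25\sqrt{N_0/N}.$$
Divide by $1+\xi_k\ge1/2$ and apply Lemma 4.3:
$$\gamma^p/2\le4\epsilon/\kappa+17\sqrt{N_0/N}.$$
Since $\sqrt{N_0}=\sqrt k/(4\gamma)$, either $\gamma^p\le16\epsilon/\kappa$ or $\gamma^{p+1}\le17\sqrt{k/N}$. In both cases,
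$$\gamma\le17\max\big\{(\epsilon/\kappa)^{1/p},\ (k/N)^{1/(2p+2)}\big\}.$$
By (2), this is the claimed bound. ∎

### C.3 The Upper Bounds in Theorem 1.3

With $N$ sketch queries we can read $A$ and solve either problem exactly. We do so whenever the value of $s_0$ chosen below exceeds $N$.

Let $S\in\mathbb R^{s_0\times N}$ have independent $\mathcal N(0,1/s_0)$ entries, where $400k\le s_0\le N$. Obtain $SA$ and put $\tilde G=(SA)^\top SA$. Apply Fact A.1 to $SAG^{-1/2}$ and to $S^\top$. With high probability,
$$\|I-G^{1/2}\tilde G^{-1}G^{1/2}\|\le\mu:=5\sqrt{k/s_0}\le\tfrac14,\qquad\tilde G\succeq0.81G,\qquad\|S\|\le3\sqrt{N/s_0}.$$

Set $x_0=0$, $r_j=y-Gx_j$ and $x_{j+1}=x_j+\tilde G^{-1}r_j$. Computing $x_{j+1}$ takes $j$ one-column passes and $j$ further sketch queries. Since $r_{j+1}=(I-G\tilde G^{-1})r_j$,
$$\|r_j\|_{G^{-1}}\le\mu^j\|y\|_{G^{-1}}\qquad\text{and}\qquad\|r_j\|\le\kappa\mu^j\|y\| .$$

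For (R), take $s_0=\lceil400k(\kappa/\epsilon)^{2/(p+1)}\rceil$ and output $x_{p+1}$.

For (S), the vector $Ax_p$ takes $p$ passes to compute. Its residual is $r_p$, and
$$\|Ax_p\|=\|y-r_p\|_{G^{-1}}\le\tfrac54\|y\|_{G^{-1}}\le\tfrac54\|y\|/\sigma_{\min}(A).$$
Taking $s_0=\lceil400k(\kappa/\epsilon)^{2/p}\rceil$ gives the first term of the minimum.

For the second term, take $s_0=\lceil400k(N/k)^{1/(p+1)}\rceil$ and output
$$\Delta=Ax_p+S^\top(SA)\tilde G^{-1}r_p .$$
Then $A^\top\Delta=y$ exactly. The correction has norm at most
$$\|S\|\,\|r_p\|_{\tilde G^{-1}}\le\tfrac23\sqrt{N/k}\ \mu^{p+1}\|y\|_{G^{-1}}\le\tfrac1{24}\|y\|_{G^{-1}},$$
so $\|\Delta\|\le2\|y\|/\sigma_{\min}(A)$. In every case the number of sketch queries is at most $s_0+p=O(s_0)$. ∎

## D Application: Convex Optimization

The Newton method of [BPSW21, Theorem D.4] assumes access to an $N\times k$ square root of the Hessian. Near the optimum, it contracts the Euclidean distance by a constant factor using $\tilde O(Nk\log\kappa+k^\omega)$ operations.

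**Corollary D.1.** *Let $k$ be sufficiently large and $N\ge3k$. Suppose an arithmetic algorithm, given $A$, $y$ and a starting point, contracts the distance to the minimizer of $\frac12\|Ax\|^2-y^\top x$ by a fixed factor $\epsilon<1$, with probability at least $2/3$ for every full-rank $A$. Then its cost is at least $\underline R(k,N,k)/500$. In particular, the dependence on $\kappa$ in that Newton method cannot be removed unless $\omega=2$.*

*Proof.* This objective is smooth and strongly convex, and its Hessian is constant with square root $A$. Contracting the distance from the starting point $0$ is exactly (F). Apply Theorem 1.1 and Corollary 1.2. ∎

## References

[AF22] R. Andrews and M. A. Forbes. Ideals, determinants, and straightening: proving and using lower bounds for polynomial ideals. STOC 2022.

[And55] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.

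[And22] R. Andrews. On matrix multiplication and polynomial identity testing. FOCS 2022.

[BCS97] P. Bürgisser, M. Clausen and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[BHSW20] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. COLT 2020.

[BKL91] P. Bürgisser, M. Karpinski and T. Lickteig. Some computational problems of linear algebra as hard as matrix multiplication. *Computational Complexity*, 1991.

[Bor91] A. Borel. *Linear Algebraic Groups*, 2nd edition. Springer, 1991.

[BPSW21] J. van den Brand, B. Peng, Z. Song and O. Weinstein. Training (overparametrized) neural networks in near-linear time. ITCS 2021. arXiv:2006.11648.

[BS83] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 1983.

[Bür04] P. Bürgisser. The complexity of factors of multivariate polynomials. *Foundations of Computational Mathematics*, 2004.

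[BV21] M. Bafna and N. Vyas. Optimal fine-grained hardness of approximation of linear equations. ICALP 2021.

[CLAD20] A. Chowdhury, P. London, H. Avron and P. Drineas. Faster randomized infeasible interior point methods for tall/wide linear programs. NeurIPS 2020.

[DEM26] M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[DS01] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[LM17] J. M. Landsberg and M. Michałek. On the geometry of border rank decompositions for matrix multiplication and other tensors with symmetry. *SIAM J. Applied Algebra and Geometry*, 2017.

[LP20] J. Lacotte and M. Pilanci. Optimal randomized first-order methods for least-squares problems. ICML 2020.

[LR83] G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 1983.

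[PW16] M. Pilanci and M. J. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *JMLR*, 2016.

[PW17] M. Pilanci and M. J. Wainwright. Newton sketch: a near linear-time optimization algorithm with linear-quadratic convergence. *SIAM J. Optimization*, 2017.

[RT08] V. Rokhlin and M. Tygert. A fast randomized algorithm for overdetermined linear least-squares regression. *PNAS*, 2008.

[Sha26] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
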